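# A Short Proof of the Converse Bounds for Sun-Jafar-type Weak Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sun-Jafar-type scheme for weak private information retrieval (WPIR) hides the desired file among a random number of other files. Anand, Seshadri, Krishnan and Kurri showed that, within this class of schemes, the unique optimal choice is to time-share between using none and using all of the other files. Their result assumes a storage rate of at most $0.79587$ under mutual information leakage and at most $0.60199$ under maximal leakage. Their proofs combine 157 tabulated evaluations with a case analysis of derivatives. We give one short proof for both metrics, consisting of an induction and a telescoping product. It covers all storage rates below two thresholds, approximately $0.7958771$ and $0.6021186$, each defined by a cubic equation. No larger thresholds are valid for every number of files. The results also hold for replicated storage and, with the collusion ratio in place of the storage rate, for colluding servers.

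## I. Introduction

*Private information retrieval* (PIR) lets a client download one of $M$ files from $N$ servers without revealing which file it wants. The rate of a scheme is the number of desired bits obtained per downloaded bit. Sun and Jafar determined the largest possible rate for replicated storage, both without collusion [1] and with $T$ colluding servers [2]. Banawan and Ulukus [3] did so for storage by a $(K,N)$-MDS code.

*Weak* PIR (WPIR) accepts a bounded leakage about the desired index in exchange for a higher rate. Two common measures are mutual information leakage ($\mathsf{MIL}$) and maximal leakage ($\mathsf{MaxL}$) [4]. Trade-offs under these measures appear in [5], [6] for replicated storage and in [7] for graph-based storage.

Anand, Seshadri, Krishnan and Kurri [8] obtained WPIR schemes by running the protocols of [1]–[3] on the desired file and a random number $M'$ of other files. In [9], they showed that the best distribution of $M'$ is supported on $\{0,M-1\}$, provided that $K/N\le0.79587$ for $\mathsf{MIL}$ and $K/N\le0.60199$ for $\mathsf{MaxL}$. To our knowledge, theirs is the only earlier proof. It reduces the problem to one inequality for each $M$ and each intermediate value of $M'$. For small $M$, these inequalities are checked in two tables, of 66 and 91 entries. For large $M$, each metric requires an analysis of critical points and of the first two derivatives of an auxiliary function.

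We keep the reduction of [9] and replace the proof of the inequalities. The main observation is that they can be multiplied together, so only the case $M'=M-2$ needs to be proved. The paper is organized as follows.

- Section II recalls the model, the schemes of [8], and their rate and leakage.
- Section III states the converse bounds as Theorem 1 ($\mathsf{MIL}$) and Theorem 2 ($\mathsf{MaxL}$). They contain Theorems 3 and 4 of [9], including uniqueness of the optimal distribution. Theorem 2 also covers the range $K/N\le0.602118$, which is suggested without proof in [9, Section V].
- Example 1 shows that, for $M=4$, each bound fails at every storage rate above its threshold.
- Section IV proves both theorems together.

As in [9], optimality is *class-wise*: the comparison is among the schemes of [8], and not among all WPIR schemes.

*Notations:* We write $[a:b]=\{a,a+1,\dots,b\}$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. Empty sums are zero.

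## II. System Model and Review of Weak Sun-Jafar-type Schemes

There are $M\ge2$ independent, uniformly distributed files of equal size. Each is stored across $N$ non-colluding servers by an MDS code of dimension $K$, where $1\le K<N$. We denote the storage rate by
$$q\triangleq K/N\in(0,1).$$
The desired index $\theta$ is uniform on $[1:M]$. The client sends a query $Q_l$ to each server $l\in[0:N-1]$ and must recover file $\theta$ from the answers. The rate $R$ is the file size divided by the expected total download.

**Definition 1** (see [5], [8])**.** The two leakage metrics of a scheme are
$$\rho^{\mathsf{MIL}}\triangleq\frac1N\sum_{l=0}^{N-1}I(\theta;Q_l),\qquad
\rho^{\mathsf{MaxL}}\triangleq\max_l\,\log\sum_{z}\max_{i\in[1:M]}\mathsf P_{Q_l|\theta}(z|i).$$

### A. Review of the rate and leakage expressions from [8]

The weak Banawan-Ulukus scheme $\mathcal P_{\mathsf{WBU}}$ is specified by a distribution $\mathbf p=(p_0,\dots,p_{M-1})$, from which the client draws $M'$. If $M'=0$, the client requests the desired file openly from $K$ uniformly chosen servers. Otherwise, it picks $M'$ other files uniformly and runs the protocol of [3] on these and the desired file. By [8, eq. (20), Lemmas 3 and 4],

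$$\frac1{R(\mathbf p)}=\sum_{m=0}^{M-1}p_m\,(1+q+\dots+q^m),\tag{1}$$

$$\rho^{\mathsf{MIL}}(\mathbf p)=p_0\,q\log M+\sum_{m=1}^{M-1}p_m\log\frac M{m+1},\tag{2}$$

$$2^{\rho^{\mathsf{MaxL}}(\mathbf p)}-1=p_0\,q(M-1)+\sum_{m=1}^{M-1}p_m\left(\frac M{m+1}-1\right).\tag{3}$$

These expressions define the optimization problem, here as in [9]. They are the only facts about the scheme that we use.

## III. Problem Formulation and Main Results

Given $\mathsf{Metric}\in\{\mathsf{MIL},\mathsf{MaxL}\}$ and a leakage budget $\rho\ge0$, the problem is to maximize $R(\mathbf p)$ over all distributions $\mathbf p$ on $[0:M-1]$ with $\rho^{\mathsf{Metric}}(\mathbf p)\le\rho$.

### A. Main result: class-wise optimality under $\mathsf{MIL}$ and $\mathsf{MaxL}$

The function $q^{-1}+q^{-2}+q^{-3}$ decreases from $\infty$ to $3$ on $(0,1)$. Define the threshold $q_{\mathsf{Metric}}$ as the unique solution in $(0,1)$ of

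$$q^{-1}+q^{-2}+q^{-3}=\begin{cases}\ln4/\ln(4/3)=4.81884\ldots&\text{for }\mathsf{MIL},\\ 9&\text{for }\mathsf{MaxL}.\end{cases}\tag{4}$$

Numerically, $q_{\mathsf{MIL}}\approx0.7958771$ and $q_{\mathsf{MaxL}}\approx0.6021186$. For $\alpha\in[0,1]$, let $\mathbf p^{\alpha}$ be the distribution with mass $\alpha$ at $0$ and mass $1-\alpha$ at $M-1$. This is the choice made in [8], and by (1) its rate is
$$R^*(\alpha)\triangleq\Bigl(1+(1-\alpha)\bigl(q+\dots+q^{M-1}\bigr)\Bigr)^{-1}.$$

**Theorem 1.** *Let $q<q_{\mathsf{MIL}}$, $M\ge2$ and $\rho\in[0,\,q\log M]$, and put $\alpha=\frac{\rho}{q\log M}$. The largest rate of $\mathcal P_{\mathsf{WBU}}$ subject to $\rho^{\mathsf{MIL}}\le\rho$ is $R^*(\alpha)$, and $\mathbf p^\alpha$ is the unique optimal distribution.*

**Theorem 2.** *Let $q<q_{\mathsf{MaxL}}$, $M\ge2$ and $\rho\in[0,\,\log(1+q(M-1))]$, and put $\alpha=\frac{2^\rho-1}{q(M-1)}$. The largest rate of $\mathcal P_{\mathsf{WBU}}$ subject to $\rho^{\mathsf{MaxL}}\le\rho$ is $R^*(\alpha)$, and $\mathbf p^\alpha$ is the unique optimal distribution.*

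For larger budgets the problem is trivial: $p_0=1$ is then feasible, and it is the only choice with rate $1$.

**Remark 1.** The storage rates treated in [9] are included. If $q\le0.79587$, then $q^{-1}>1.25648$, so the left side of (4) exceeds $4.81887$. If $q\le0.602118$, then $q^{-1}>1.660804$, so it exceeds $9.00001$. The interval for $\rho$ printed in [9, Theorem 4] has an endpoint that depends on $\rho$. We read it as the interval in Theorem 2, which is exactly where $\mathbf p^\alpha$ is a probability distribution.

**Note 1.** Expressions (1)–(3) also describe the schemes of [8] for replicated storage, with $q=1/N$ for non-colluding servers and $q=T/N$ for $T$ colluding servers [9, Note 1]. Both theorems therefore apply to those schemes. For $q=1/N$ with $N\ge2$, the threshold conditions always hold.

### B. An example showing that the thresholds are sharp

The examples in [9] use $M=4$, with $q=4/5$ for $\mathsf{MIL}$ and $q=2/3$ for $\mathsf{MaxL}$. Four files in fact suffice at every storage rate above the threshold.

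**Example 1.** Let $M=4$ and $q>q_{\mathsf{Metric}}$, and let $c$ be the right side of (4). Take $M'=2$ with probability one. By (2) or (3), its leakage corresponds to $\alpha=1/(qc)$. Since $c>q^{-1}+q^{-2}+q^{-3}$, we have $\alpha<q^3/(q+q^2+q^3)$. Hence
$$R^*(\alpha)<(1+q+q^2)^{-1}.$$
The right side is the rate of the choice $M'=2$, so $\mathbf p^\alpha$ is not optimal. $\square$

## IV. Proof of Theorems 1 and 2: Optimality under $\mathsf{MIL}$ and $\mathsf{MaxL}$

Fix a metric and assume that $q<q_{\mathsf{Metric}}$. For $m\ge0$, define
$$u_m\triangleq q+\dots+q^m,\qquad
\phi_m\triangleq\begin{cases}\ln(m+1)&\text{for }\mathsf{MIL},\\ m/(m+1)&\text{for }\mathsf{MaxL}.\end{cases}$$
Both sequences start at $0$ and increase strictly. The first describes the download and the second the leakage. Lemma 1 compares their relative growth over one step, and Lemma 2 extends the comparison to any number of steps. The theorems then follow by averaging.

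**Lemma 1.** *For every $n\ge2$,*
$$1-\frac{\phi_{n-1}}{\phi_n}>q\left(1-\frac{u_{n-1}}{u_n}\right).$$

*Proof.* Put
$$r=1/q,\qquad \delta_n=\phi_n-\phi_{n-1},\qquad a_n=\phi_n/\delta_n,\qquad s_n=r+\dots+r^n.$$
The left side is $1/a_n$ and the right side is $q^{n+1}/u_n=1/s_n$, so we must show that $a_n<s_n$. By (4), the assumption $q<q_{\mathsf{Metric}}$ says precisely that $a_3<s_3$. Moreover,
$$a_{n+1}=1+\frac{\delta_n}{\delta_{n+1}}\,a_n,\qquad s_{n+1}=r+r\,s_n.$$
By induction, it therefore suffices to check the cases $n=2$ and $n=4$, and that $\delta_n/\delta_{n+1}\le r$ for all $n\ge4$.

*For $\mathsf{MIL}$:* Here $\delta_n=\ln(1+1/n)$, and
$$a_2=\frac{\ln3}{\ln(3/2)}=2.70\ldots,\qquad a_3=4.81\ldots,\qquad a_4=\frac{\ln5}{\ln(5/4)}=7.21\ldots.$$
We have $r>5/4$, since otherwise $s_3<4.77<a_3$. Thus $s_2>2.8>a_2$ and $s_4=r(1+s_3)>\frac54\cdot5.8=7.25>a_4$. Since $(1+1/n)^n$ increases with $n$, so does $n\delta_n$. Hence $\delta_n/\delta_{n+1}\le(n+1)/n\le5/4<r$ for $n\ge4$.

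*For $\mathsf{MaxL}$:* Here $\delta_n=1/(n(n+1))$ and $a_n=n^2$. We have $r>8/5$, since otherwise $s_3<8.3<a_3$. Thus $s_2>4=a_2$ and $s_4=r(1+s_3)>\frac85\cdot10=a_4$. Finally, $\delta_n/\delta_{n+1}=(n+2)/n\le3/2<r$ for $n\ge4$. $\blacksquare$

**Lemma 2.** *For all $1\le m<n$,*
$$1-\frac{\phi_m}{\phi_n}>q\left(1-\frac{u_m}{u_n}\right).$$

*Proof.* Let $F(x)=1-q+qx$. The claim is that $\phi_m/\phi_n<F(u_m/u_n)$, and Lemma 1 is the case $m=n-1$. For $x,y\in[0,1]$,
$$F(xy)-F(x)F(y)=q(1-q)(1-x)(1-y)\ge0.\tag{5}$$
All factors below are positive, so Lemma 1 and repeated use of (5) give
$$\frac{\phi_m}{\phi_n}=\prod_{j=m+1}^{n}\frac{\phi_{j-1}}{\phi_j}
<\prod_{j=m+1}^{n}F\!\left(\frac{u_{j-1}}{u_j}\right)
\le F\!\left(\frac{u_m}{u_n}\right).\qquad\blacksquare$$

*Proof of Theorems 1 and 2.* Let $n=M-1$, and set
$$w_0=1,\qquad w_m=\frac1q\left(1-\frac{\phi_m}{\phi_n}\right)\quad\text{for }m\in[1:n].$$
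Divide (2) by $q\log M$, or (3) by $q(M-1)$. In both cases the leakage constraint becomes $\sum_mp_mw_m\le\alpha$.

We have $u_m\ge(1-w_m)u_n$ for every $m\in[0:n]$. Indeed, equality holds at $m=0$ and $m=n$, and Lemma 2 gives strict inequality at all other $m$. By (1), every feasible $\mathbf p$ therefore satisfies
$$\frac1{R(\mathbf p)}=1+\sum_{m=0}^np_mu_m
\;\ge\;1+\Bigl(1-\sum_{m=0}^np_mw_m\Bigr)u_n
\;\ge\;1+(1-\alpha)u_n=\frac1{R^*(\alpha)}.$$
The first inequality is tight exactly when $\mathbf p$ is supported on $\{0,n\}$. In that case $\sum_mp_mw_m=p_0$, so the second is tight exactly when $p_0=\alpha$. Thus $\mathbf p^\alpha$ is feasible and is the only feasible distribution attaining $R^*(\alpha)$. $\blacksquare$

**Remark 2.** With $n=M-1$, Lemma 2 is equivalent to the condition $D_{m'}<0$ isolated in [9], and the final averaging step is the reduction used there. The telescoping product adapts the standard argument that the reversed hazard rate order implies the usual stochastic order [10, Section 1.B]. Inequality (5), which carries the factor $q$ through the product, is the two-point case of Chebyshev's sum inequality [11, Section 2.17].

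**Remark 3.** The proofs in [9] pass to a single value of $q$ using [9, Lemma 1], which asserts that $(1-x^a)/(1-x^b)$ increases on $(0,1)$ when $0<a<b$. That step needs repair, since $a=1$, $b=2$ gives $1/(1+x)$. The proof above has no such step, and it confirms the conclusions of [9].

## V. Conclusion

Under either leakage metric, class-wise optimality of the trade-offs in [8] for all $M$ follows from a single inequality, the one for $M=4$ and $M'=2$. This gives a short proof of the converse bounds of [9] and identifies the best thresholds that do not depend on $M$. We have not determined the optimal distributions above these thresholds, and our bounds do not apply to WPIR schemes outside the Sun-Jafar-type class.
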